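# From Short Explanations to Shallow Decision Trees: A Trichotomy for Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean classifier over independent attributes whose decisions all have abductive explanations of size at most $k$ can be represented by a decision tree of depth $k^2$. We determine what becomes of this guarantee when a domain theory connects the $n$ attributes, for every constraint language over every finite set of values. Three cases occur, and one family of polymorphism identities separates them. In the first, depth $O(k^2)$ still suffices. In the second, which includes Krom theories, depth $k^{O(1)}\log^2 n$ suffices and no bound in terms of $k$ alone exists. The factor $\log^2 n$ is optimal for this class. In the third, which includes Horn theories, explanations of constant size coexist with depth $\Omega(n)$. For Krom theories we also bound the depth in terms of contrastive explanations. It follows that deterministic and quantum query complexity are polynomially related, up to logarithmic factors, under every 2-CNF promise.

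## 1 Introduction

**Motivations** An *abductive explanation* of a decision is a set of characteristics of the instance that forces the decision [Ignatiev *et al.*, 2019]. A *contrastive explanation* is a set of characteristics that can be changed so as to alter it [Ignatiev *et al.*, 2020]. A decision tree supplies an abductive explanation with every decision, namely the path followed by the instance. This is one reason for distilling other classifiers into trees.

The paths of a particular tree can be much longer than necessary [Izza *et al.*, 2022]. Over independent attributes, choosing a better tree limits the damage: if all decisions have explanations of size at most $k$, some equivalent tree has depth at most $k^2$. Being explainable and being a shallow tree are then the same property, up to a square.

However, attributes are seldom independent. Audemard *et al.* [2023] study decision trees together with a *domain theory* $\Sigma$ describing the feasible instances. They show that the cost of explaining a given tree depends on the kind of theory. Krom theories preserve all the tractability results they consider, and Horn theories preserve those on abductive explanations. Their work takes the tree as given, and leads to a prior question. *Under which domain theories can every classifier with short explanations be represented by a shallow tree?*

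A small scenario shows what can go wrong. A loan application requires $m$ documents. Let $b_i$ mean that document $i$ was supplied, and let $g_j$ mean that a waiver was granted for document $j$. A review desk receives only incomplete files, and a document can be waived only when all the others are present. The desk accepts a file when some waiver was granted:
$$\Sigma=(\overline{b_1}\vee\dots\vee\overline{b_m})\wedge\bigwedge_{i\ne j}(\overline{g_j}\vee b_i),\qquad f=g_1\vee\dots\vee g_m.$$
An acceptance is explained by one literal $g_j$. A rejection is explained by two literals $\overline{b_j},\overline{g_j}$: "document $j$ is missing and was not waived".

Now answer "supplied" to every question about a document and "not granted" to every question about a waiver. After $m-1$ questions some index $j$ is untouched, and both decisions remain possible. So every tree that is correct on the feasible files has depth at least $m$. Under this Horn theory, long paths are unavoidable although two literals always suffice.

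**Contributions** We answer the question for all constraint languages $\Gamma$ over finite sets. Theories are conjunctions of constraints from $\Gamma$, and may mention auxiliary variables that the classifier does not see. Let $n$ be the number of attributes and $q$ the number of values. Let $C$ be the largest size of a minimum-size abductive explanation, and $D$ the least depth of a tree that is correct on the feasible instances.

We attach to $\Gamma$ an *index* in $\{1,2,\dots,\infty\}$, defined by identities between its polymorphisms, and prove that the index determines the relation between $C$ and $D$ (Theorem 1). Table 1 gives the bounds. They require no complexity assumption and apply to arbitrary classifiers. They concern the existence of trees, not the time needed to build them.

| Domain theories | Upper bound on $D$ | Depth that can be forced with $C=O(1)$ |
|---|---|---|
| Index at most 2 (e.g., affine) | $q(q-1)C^2$ | constant |
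| Finite index $N\ge3$ | $O(C^{2N+3}\log^2 n)$ | $\Omega(\log n)$ for every language, $\Omega(\log^2 n)$ for some |
| Krom (index 3) | $O(C^2\log n)$ | $\Omega(\log n)$ |
| Infinite index (e.g., Horn) | $n$ | $\Omega(n)$ for every language |

Table 1: The depth $D$ of an optimal tree compared with the explanation size $C$.

In particular, no language has an intermediate behaviour: with explanations of bounded size, the worst-case depth is either $O(\log^2 n)$ or linear. The central step is the upper bound for finite index (Proposition 5). For Krom theories, we also bound $C$ and $D$ by a packing number of contrastive explanations (Proposition 7).

## 2 Preliminaries

**Classification** Let $A$ be a set of $q\ge2$ values, and let $[n]=\{1,\dots,n\}$, with $n\ge 2$, be the set of attributes. An *instance* is an element of $A^n$. A *classifier* $f$ maps instances to a finite set of labels. Our upper bounds allow any number of labels, and our lower bounds use two.

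A *term* assigns values to some of the attributes, and its size is their number. The restriction of an instance $x$ to $S\subseteq[n]$ is the term $x|_S$. For a set $Z$ of instances, $Z|_S=\{x|_S:x\in Z\}$.

Each internal node of a *decision tree* reads one attribute and has one child per value. We describe trees as procedures that read attributes of an unknown instance.

**Constraint languages** A *language* $\Gamma$ is a finite or infinite set of relations over $A$. A *$\Gamma$-theory* $\Sigma$ is a finite conjunction of equalities and of constraints with relations in $\Gamma$. Its variables are the attributes and, possibly, existentially quantified auxiliary variables. The set $[\Sigma]\subseteq A^n$ of *feasible* instances is assumed nonempty. The pair $(f,\Sigma)$ is a *constrained decision-function* [Gorji and Rubin, 2022].

A CNF formula is *Krom* if its clauses have at most two literals, and *Horn* if they have at most one positive literal.

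Operations on $A$ act on tuples coordinate by coordinate. A *polymorphism* of $\Gamma$ is an operation under which every relation of $\Gamma$ is closed. An operation of arity at least three is a *near-unanimity operation* if it returns $a$ whenever all its arguments, except possibly one, equal $a$. We use three known results.

**Fact 1** [Geiger, 1968; Bodnarchuk *et al.*, 1969]. *A nonempty subset of $A^n$ equals $[\Sigma]$ for some $\Gamma$-theory $\Sigma$ if and only if it is closed under all polymorphisms of $\Gamma$.*

**Fact 2** [Baker and Pixley, 1975]. *Let $T$ be a nonempty finite set. For $j\in T$, let $Y_j$ be a set with a near-unanimity operation $\nu_j$ of arity $N+1$. Let $G\subseteq\prod_jY_j$ be closed under the operation that applies $\nu_j$ in coordinate $j$. If $z|_U\in G|_U$ for all $U\subseteq T$ with $1\le|U|\le N$, then $z\in G$.*

**Fact 3** (bounded pathwidth duality) [Barto *et al.*, 2012]. *Let $\Delta$ be a finite language over a finite set, with a near-unanimity polymorphism. There is a constant $\kappa$ such that, for every unsatisfiable conjunction $\Psi$ of $\Delta$-constraints, some unsatisfiable conjunction $\Psi'$ of $\Delta$-constraints has both of the following properties.*

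- *A map from the variables of $\Psi'$ to those of $\Psi$ sends each constraint of $\Psi'$ to a constraint of $\Psi$.*
- *The variables of $\Psi'$ are covered by a sequence of bags of size at most $\kappa$. The variables of each constraint lie in one bag, and the bags containing any given variable are consecutive.*

## 3 Explanations

**Definition 1.** *Let $(f,\Sigma)$ be a constrained decision-function and let $x\in[\Sigma]$.*

- *An* abductive explanation *for $x$ is a term $x|_S$ all of whose feasible extensions have label $f(x)$.*
- *A* contrastive explanation *for $x$ is a set $\{j:x_j\ne y_j\}$, where $y\in[\Sigma]$ and $f(y)\ne f(x)$.*

Thus $x|_S$ is an abductive explanation exactly when $S$ meets every contrastive explanation for $x$.

Two terms are *compatible* if some feasible instance extends both. Abductive explanations of different labels are never compatible.

**Definition 2.** *$C(f,\Sigma)$ is the least $k$ such that every feasible instance has an abductive explanation of size at most $k$. $D(f,\Sigma)$ is the least depth of a decision tree that agrees with $f$ on $[\Sigma]$.*

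Equivalently, $D$ is the number of attributes of an unknown feasible instance that must be inspected, in the worst case, to derive an abductive explanation for it. Hence $C\le D$. These are the certificate complexity and the deterministic query complexity of $f$ restricted to $[\Sigma]$. If $C=0$ then $D=0$, so we assume $C\ge1$.

The closest earlier results are the following.

- As to independent attributes:
  - The bound $D\le C^2$ for Boolean functions is due to Blum and Impagliazzo [1987], Hartmanis and Hemachandra [1987] and Tardos [1989].
  - Both quantities are polynomially related to block sensitivity [Nisan, 1991] and to quantum query complexity [Beals *et al.*, 2001].
- As to restricted sets of instances:
  - On the permutations of a fixed instance, $C$ can be constant while $D$ is linear, but $D$ remains polynomial in quantum query complexity [Ben-David, 2016]. Huffstutler *et al.* [2026] improve the bounds for Hamming slices and treat other promises, including those that can be verified with few queries.
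  - Halving arguments bound the depth using $\log|[\Sigma]|$, which may be linear in $n$ [Moshkov, 2005]. Ostonov and Moshkov [2023] compare deterministic and nondeterministic depth on closed classes of decision tables in which a row may have several admissible decisions. In that setting the gap is unbounded even without constraints.
- As to classifications of constraint languages:
  - Chen *et al.* [2016] classify, for the same notion of theory, the number of queries needed to test whether an instance is feasible or far from feasible. Berkholz *et al.* [2023] classify the languages whose theories can be compiled efficiently. Both concern $\Sigma$ itself, whereas we assume $\Sigma$ and consider all classifiers on its models.

To our knowledge, the relation between $C$ and $D$ had not been classified even for Boolean languages.

## 4 The Impact of Domain Theories

**Definition 3.** *An* $N$-system *for $\Gamma$ consists of an $N$-ary polymorphism $w$ and ternary polymorphisms $p_1,\dots,p_N$ such that, for all $a,b\in A$ and $i\in[N]$,*
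$$p_i(a,b,b)=a,\qquad p_i(a,a,b)=w(a,\dots,a,b,a,\dots,a),\tag{1}$$
*where $b$ is the $i$-th argument of $w$. The* index *of $\Gamma$ is the least $N\ge1$ for which an $N$-system exists, and is infinite if there is none.*

All operations of a system are *idempotent*: they return $a$ when every argument is $a$. An $N$-system extends to an $(N+1)$-system, by adding an unused argument to $w$ and taking the first projection as $p_{N+1}$.

The definition covers several familiar conditions.

- A 1-system amounts to a Maltsev operation.
- After reversing the arguments of $p_1$, a 2-system is the condition of Hagemann and Mitschke [1973] for congruence 3-permutability.
- A near-unanimity polymorphism $w$ forms a system in which every $p_i$ is the first projection.

**Theorem 1.** *Let $\Gamma$ be a language over a set of $q$ values, and let $(f,\Sigma)$ range over the constrained decision-functions in which $\Sigma$ is a $\Gamma$-theory.*

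1. *If $\Gamma$ has index at most 2, then $D\le q(q-1)C^2$.*
2. *If $\Gamma$ has finite index $N\ge3$, then $D=O(C^{2N+3}\log^2n)$, with a constant depending only on $q$ and $N$. For every multiple $n$ of $2q^2$, some $(f,\Sigma)$ has $C\le3q^2$ and $D\ge\log_q(n/(2q^2))$.*
3. *If $\Gamma$ has infinite index, then for every multiple $n$ of $2q^2$, some $(f,\Sigma)$ has $C\le2q^2$ and $D\ge n/(2q^2)$.*

The theorem follows from Propositions 1, 2, 4 and 5. We begin with the lower bounds.

**$\Gamma$ has infinite index** We reproduce the waiver scenario inside $\Gamma$. Let $F$ be the set of binary polymorphisms of $\Gamma$. Each element of $F$ is a table of $q^2$ values, which we regard as a *block* of $q^2$ attributes. Let $\alpha,\beta\in F$ be the first and second projections, and put
$$R=\{(p(\alpha,\beta,\beta),\,p(\alpha,\alpha,\beta)):p\text{ a ternary polymorphism}\},\qquad J=\{s:(\alpha,s)\in R\}.$$
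Polymorphisms are closed under composition, so $F$ and $R$ are closed under all polymorphisms. Taking projections for $p$ shows that $R$ contains $(\alpha,\alpha)$, $(\beta,\alpha)$ and $(\beta,\beta)$.

**Proposition 1.** *If $\Gamma$ has no $N$-system, there are a $\Gamma$-theory and a classifier on $2q^2N$ attributes with $C\le2q^2$ and $D\ge N$.*

*Proof.* Let $E\subseteq F^N$ consist of the tuples
$$\big(w(\beta,\alpha,\dots,\alpha),\ w(\alpha,\beta,\alpha,\dots,\alpha),\ \dots,\ w(\alpha,\dots,\alpha,\beta)\big),$$
where $w$ ranges over the $N$-ary polymorphisms. It is closed under all polymorphisms. A tuple of $E\cap J^N$ would give an $N$-system, so this intersection is empty.

Consider the tuples of blocks $(g_1,\dots,g_N,b_1,\dots,b_N)\in F^{2N}$ such that
$$(b_1,\dots,b_N)\in E\quad\text{and}\quad(g_j,b_i)\in R\ \text{ for all }i\ne j.$$
By Fact 1, they are the feasible instances of a $\Gamma$-theory. Let $f=1$ if some $g_j$ equals $\alpha$, and $f=0$ otherwise.

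A positive instance is explained by one block. A negative instance has some $b_i\notin J$. This block excludes $g_j=\alpha$ for all $j\ne i$, so $b_i$ and $g_i$ together explain the instance. Hence $C\le2q^2$.

In a tree of depth less than $N$, follow the path of the tuple in which every $g_i$ is $\beta$ and every $b_i$ is $\alpha$. For some $j$, this path reads nothing from $g_j$ or $b_j$. Change $b_j$ to $\beta$, and let $g_j$ be either $\alpha$ or $\beta$. Both resulting instances are feasible, membership in $E$ being witnessed by the $j$-th projection. They follow the same path and have different labels, so the tree is incorrect. □

**$\Gamma$ has index at least 3** Here the language can simulate binary search.

**Proposition 2.** *If $\Gamma$ has no 2-system, then for every $M\ge1$ there are a $\Gamma$-theory and a classifier on $2q^2M$ attributes with $C\le3q^2$ and $D\ge\log_qM$.*

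*Proof.* Put
$$R'=\{(p(\alpha,\beta,\beta),\,p(\beta,\beta,\alpha)):p\text{ a ternary polymorphism}\},\qquad J'=\{s:(\alpha,s)\in R'\}.$$
The relation $R'$ is closed under all polymorphisms and contains $(\alpha,\beta)$, $(\beta,\beta)$ and $(\beta,\alpha)$.

An element $w\in J\cap J'$ would satisfy $w(a,b)=p_2(a,a,b)=p_1(b,b,a)$ for polymorphisms with $p_i(a,b,b)=a$. This is a 2-system, so $J$ and $J'$ are disjoint.

By Fact 1, a $\Gamma$-theory defines the tuples $(g_1,\dots,g_M,b_1,\dots,b_M)\in F^{2M}$ with $(g_j,b_i)\in R$ for $i\le j$ and $(g_j,b_i)\in R'$ for $i>j$. Again let $f=1$ exactly when some $g_j$ equals $\alpha$.

Positive instances are explained by one block. For a negative instance, let $l\in\{0,\dots,M\}$ be largest such that $b_1,\dots,b_l\in J$. The block $b_l$ excludes $g_j=\alpha$ for $j<l$, and $b_{l+1}$ excludes it for $j>l$. So those of the blocks $b_l,b_{l+1},g_l$ that exist explain the instance.

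Let $x^j$ be the instance with $g_j=\alpha$, all other $g_i$ equal to $\beta$, $b_i=\alpha$ for $i\le j$, and $b_i=\beta$ for $i>j$. It is feasible and positive. Changing $g_j$ to $\beta$ gives a feasible negative instance. In a correct tree, the path of $x^j$ therefore reads an attribute of $g_j$ on which $\alpha$ and $\beta$ differ. No other $x^i$ follows that path, so the tree has at least $M$ leaves. □

Binary searches can also be nested. This shows that the exponent of $\log n$ in Theorem 1 cannot be lowered.

**Proposition 3.** *There is a finite language over four values that has a 3-system and admits constrained decision-functions with $C\le5$ and $D=\Omega(\log^2n)$ for arbitrarily large $n$.*

*Proof.* A value consists of a *guard bit* and a *data bit*. The language has two unary relations fixing the data bit. It also has a ternary relation $G(g,u,v)$, which says that $u$ and $v$ have equal data bits if the guard bit of $g$ is 1.

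Let $w$ be ternary conjunction on guard bits and majority on data bits. Let each $p_i(a,b,c)$ be $a\wedge(b\leftrightarrow c)$ on guard bits and $a$ on data bits. These operations satisfy (1) and preserve the unary relations. They preserve $G$ because, when the output guard is 1, every argument on which the output data depends has guard 1.

Let $d\ge5$ and $M=4^d$. The attributes are $g_1,\dots,g_M$ and, for $1\le j<M$, a *row* $b_{j,0},\dots,b_{j,2^d}$. Thus $n\le2\cdot8^d$. Each row is constrained to start with data bit 0 and end with data bit 1. It therefore has a *break*, that is, a position $l$ where the data bits of $b_{j,l-1}$ and $b_{j,l}$ differ.

Impose $G(g_c,b_{j,l-1},b_{j,l})$ when $c\le j$ and $l$ is odd, and when $c>j$ and $l$ is even. So an odd break in row $j$ forces the guard of $g_c$ to be 0 for all $c\le j$, and an even break does so for all $c>j$. Let $f$ be the disjunction of the guard bits of $g_1,\dots,g_M$.

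Positive instances are explained by one attribute. In a negative instance, choose a break in every row. Let $c$ be the first row whose chosen break is even, or $c=M$ if there is none. Then $g_c$ and the chosen breaks of rows $c-1$ and $c$, when these rows exist, form an explanation. Hence $C\le5$.

For the lower bound, an adversary gives each row a single break and sets all irrelevant bits to 0. It keeps a set of *candidates*, initially $[M]$, and an interval of possible breaks for each row.

- When $g_c$ is read, it answers guard 0 and discards $c$.
- On each of the first $d-1$ reads in a row, it answers so as to keep at least half of the interval. Both parities remain available.
- On the $d$-th read in a row, it fixes the break, with a parity that excludes at most half of the candidates. It discards the excluded candidates and answers according to this break from then on.

After fewer than $d^2$ reads, fewer than $d$ breaks have been fixed. At least $M/2^d-d^2>0$ candidates remain. Take one, say $c$, and give the unfixed breaks the parities that $c$ requires. With all other guards 0, both values of the guard of $g_c$ are feasible and consistent with the answers. Hence $D\ge d^2$. □

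**$\Gamma$ has index at most 2** We now turn to upper bounds. The next proof measures progress by *forks*, a device from the algorithm of Bulatov and Dalmau [2006]. Its second claim is an instance of Gumm's shifting argument [Gumm, 1983].

**Proposition 4.** *If $\Gamma$ has a 2-system and $\Sigma$ is a $\Gamma$-theory, then $D\le q(q-1)C^2$.*

*Proof.* Put $k=C$ and $\Phi=kq(q-1)/2$. Let $y$ be the unknown feasible instance. The procedure runs $2\Phi+1$ rounds.

In each round, let $Z$ be the set of feasible instances consistent with the answers so far. By idempotence, $Z$ is closed under the system. List its elements as $x^1,\dots,x^s$ and form
$$z=w(\cdots w(w(x^1,x^2),x^3)\cdots,x^s)\in Z.$$
Record a vote for $f(z)$. Choose an abductive explanation $z|_T$ with $|T|\le k$, and read $y|_T$.

The output is the majority vote. The reads of the last round can be omitted, so the depth is at most $2\Phi k=q(q-1)k^2$. It remains to show that at most $\Phi$ votes are wrong.

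Fix an abductive explanation $y|_S$ with $|S|\le k$. In a given round, consider the bipartite graph with sides $Z|_S$ and $Z|_T$ and edges $(x|_S,x|_T)$ for $x\in Z$. It has no isolated vertex, and its edge set is closed under the system.

*Claim 1. If this graph is connected, the vote is correct.*

Suppose $b,b'\in Z|_T$ have a common neighbour $a_0$. If $a$ is adjacent to $b$, applying $p_2$ to the edges $(a,b),(a_0,b),(a_0,b')$ gives the edge $(a,w(b,b'))$. If $a$ is adjacent to $b'$, applying $p_1$ to $(a,b'),(a_0,b'),(a_0,b)$ gives the same edge. So $w(b,b')$ is adjacent to every neighbour of $b$ and every neighbour of $b'$.

Take $b\in Z|_T$ of largest degree. If $b$ were not adjacent to all of $Z|_S$, connectivity would give a vertex $b'$ that shares a neighbour with $b$ and has a neighbour that $b$ lacks. Then $w(b,b')$ would have larger degree. So $b$ is adjacent to all of $Z|_S$.

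By symmetry, some vertex of $Z|_S$ is adjacent to all of $Z|_T$. Hence any two vertices of $Z|_T$ have a common neighbour, and the observation above applies at every step of the construction of $z$. Thus $z|_T$ is adjacent to all of $Z|_S$, including $y|_S$. The two explanations are compatible, so $f(z)=f(y)$.

Now order $S$. A *fork* of $V\subseteq A^S$ is a pair $(i,\{a,b\})$, with $a\ne b$, such that two tuples of $V$ agree before position $i$ and have values $a$ and $b$ at $i$. There are at most $\Phi$ forks, and shrinking $V$ creates none. Let $V=Z|_S$, and let $V'\subseteq V$ be the corresponding set after $y|_T$ has been read.

*Claim 2. If $V'$ has all the forks of $V$, the graph is connected.*

For $u,v\in V$, write $u\sim v$ when they lie in the same component. All tuples of $V'$ are neighbours of $y|_T$, so they are equivalent. For fixed $u,u'\in V$, the maps $p_1(u,u',\cdot)$ and $p_2(u,u',\cdot)$ preserve the relation of having a common neighbour. They therefore preserve $\sim$.

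We show by downward induction on $i$ that tuples of $V$ agreeing on the first $i$ positions are equivalent. This is trivial for $i=|S|$. Assume it for $i$, and let $u,v\in V$ agree before position $i$, with $u_i=a\ne b=v_i$. Choose $u',v'\in V'$ that agree before $i$, with $u'_i=a$ and $v'_i=b$. Since $u'\sim v'$,
$$u=p_2(u,u',u')\sim p_2(u,u',v'),\qquad v=p_1(v,v',v')\sim p_1(v,v',u').$$
The two right-hand tuples agree with $u$ before position $i$, and both have value $w(a,b)$ at $i$. They are equivalent by the induction hypothesis, so $u\sim v$. The case $i=0$ proves the claim.

By the two claims, each wrong vote destroys a fork of $Z|_S$. So at most $\Phi$ votes are wrong. □

**$\Gamma$ has finite index** Fix an $N$-system with $N\ge2$. The language need not have a near-unanimity polymorphism. We show that such an operation nevertheless exists on a suitable image of the feasible set, and that it respects the subsets we shall need.

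Let $Z\subseteq A^n$ be nonempty and closed under the system. A set $I\subseteq Z$ is an *ideal* if it is closed under $w$ and
$$p_i(x,u,v)\in I\qquad\text{for all }x\in I,\ u,v\in Z,\ i\in[N].$$
A map or operation on tuples is *coordinatewise* if each output coordinate depends only on the same coordinate of the arguments. The dependence may vary with the coordinate.

The proof of the next lemma starts from a retraction with minimal image, as in tame congruence theory [Hobby and McKenzie, 1988].

**Lemma 1.** *There are a coordinatewise map $e:Z\to Z$, with image $Y$, and a coordinatewise near-unanimity operation $\nu$ of arity $N+1$ on $Y$, such that for every ideal $I$ we have $e(I)\subseteq I$ and $I\cap Y$ is closed under $\nu$.*

*Proof.* Let $\mathcal M$ be the set of coordinatewise maps $Z\to Z$ that send each ideal into itself. It is a finite monoid under composition, and it contains $p_i(\cdot,u,v)$ for all $u,v\in Z$.

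Choose $e\in\mathcal M$ with an image $Y$ of minimum size. Replacing $e$ by a power, we may assume $e\circ e=e$, so that $e$ fixes $Y$ pointwise. For $g\in\mathcal M$, the image of $e\circ g\circ e$ lies in $Y$ and cannot be smaller than $Y$. Hence
$$e\circ g\text{ permutes }Y\text{ for every }g\in\mathcal M.\tag{2}$$

Put $\bar w=e\circ w$ and $\bar p_i=e\circ p_i$. These operations on $Z$ take values in $Y$ and satisfy (1) on $Y$. Let $\lambda=|Y|!$, and let $r_i(x,u,v)$ be the result of applying $\bar p_i(\cdot,u,v)$ to $x$ exactly $\lambda-1$ times. By (1) and (2), for $x,u,v\in Y$,
$$r_i(x,u,u)=x,\qquad r_i(\bar p_i(x,u,v),u,v)=x.$$

Define an operation on $Z$ by $t(x_0,\dots,x_N)=t_N$, where
$$t_0=\bar w(x_1,\dots,x_N),\qquad t_i=r_i(t_{i-1},x_0,x_i)\quad(i\in[N]).$$
Let $x,y\in Y$. Suppose $x_j=y$ for one $j\ge1$ and all the other arguments equal $x$. Then $t_0=\bar p_j(x,x,y)$. Step $j$ turns this into $x$, and the other steps change nothing. Thus
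$$t(x,\dots,x,y,x,\dots,x)=x\quad\text{whenever }y\text{ is not in position }0.\tag{3}$$

To handle position 0, put $h_y(x)=t(y,x,\dots,x)$ for $y\in Y$ and $x\in Z$. This map is coordinatewise and takes values in $Y$. If $x$ belongs to an ideal, then so do $t_0=e(x)$ and all subsequent $t_i$. Hence $h_y\in\mathcal M$, and $h_y=e\circ h_y$ permutes $Y$ by (2). Also $h_y(y)=y$ by (3). On $Y$, define
$$\nu(x_0,\dots,x_N)=h_{x_0}^{\lambda-1}\big(t(x_0,\dots,x_N)\big).$$
Then $\nu(y,x,\dots,x)=h_y^\lambda(x)=x$. With $y$ in any other position, (3) gives the value $h_x^{\lambda-1}(x)=x$. So $\nu$ is a near-unanimity operation.

Finally, $\nu$ is a composition of $\bar w$ and the $\bar p_i$. These are coordinatewise and preserve $I\cap Y$ for every ideal $I$, so the same holds for $\nu$. □

The second lemma turns Fact 3 into a procedure for locating a violated constraint.

**Lemma 2.** *For $j\in[n]$, let $Y_j\subseteq A$ carry a near-unanimity operation $\nu_j$ of arity $N+1$. For each $U\subseteq[n]$ with $1\le|U|\le N$, let $L_U\subseteq\prod_{j\in U}Y_j$ be closed under these operations. Suppose every $z\in\prod_jY_j$ has some $U$ with $z|_U\notin L_U$. Then such a $U$ can be found by reading $O(\log n)$ coordinates of $z$, with a constant depending only on $q$ and $N$.*

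*Proof.* If some $L_U$ is empty, we output $U$. Otherwise, take one copy of each subset of $A$ for each near-unanimity operation of arity $N+1$ on it, and let $B$ be the disjoint union of these copies. Extend their operations to $B$: on arguments from several copies, return the value occurring $N$ times if there is one, and the first argument otherwise. This is a near-unanimity operation.

Let $\Delta$ consist of the relations of arity at most $N$ that it preserves. This finite language depends only on $q$ and $N$. Identifying $(Y_j,\nu_j)$ with its copy, the constraints $L_U$ form a conjunction $\Psi$ over $\Delta$. It is unsatisfiable over $B$, since its unary constraints confine each variable $j$ to $Y_j$.

Take $\Psi'$ from Fact 3, with bags $B_1,\dots,B_s$, and attach each of its constraints to a bag containing its variables. Through the map to $\Psi$, a tuple $z$ induces an assignment $z'$ of the variables of $\Psi'$.

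Let $\varphi_l(z)$ be the statement that $z'|_{B_l}$ extends to an assignment of $B_1\cup\dots\cup B_l$ satisfying the constraints attached to these bags. Let $\varphi_0$ be identically true. Since $\Psi'$ is unsatisfiable, $\varphi_s$ is identically false.

If $\varphi_{l-1}(z)$ is true and $\varphi_l(z)$ is false, then $z'$ violates a constraint attached to $B_l$. Otherwise, the extension witnessing $\varphi_{l-1}(z)$ could be combined with $z'|_{B_l}$, because every variable of $B_l$ that occurs earlier lies in $B_{l-1}$.

Each $\varphi_l$ depends on at most $\kappa$ coordinates of $z$. So there are at most $(n+1)^\kappa2^{q^\kappa}$ distinct functions among them. Form the directed graph on these functions with the arcs $\varphi_{l-1}\to\varphi_l$, and take a shortest path from $\varphi_0$ to $\varphi_s$. Binary search along it finds an arc whose tail is true and whose head is false on $z$, using $O(\log n)$ reads. Reading the coordinates for the corresponding bag reveals a violated constraint of $\Psi'$, and hence one of $\Psi$. □

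We need a measure of progress. Put $k=C$. A *rule* is an abductive explanation of size at most $k$ for some feasible instance, and it carries the label of that instance. A pair of rules with different labels is *alive* if each of the two is compatible with the term formed by the answers so far.

Initially at most $(qn+1)^{2k}$ pairs are alive, and a pair that dies never revives. When none is alive, all feasible instances consistent with the answers have the same label, so the procedure can stop.

**Proposition 5.** *If $\Gamma$ has an $N$-system with $N\ge2$ and $\Sigma$ is a $\Gamma$-theory, then $D=O(C^{2N+3}\log^2n)$.*

*Proof.* Put $m=(qk+1)^N$. We describe a round that kills a fraction at least $1/(2m)$ of the pairs that are alive. Let $P\ne\varnothing$ be the set of these pairs at the start of the round, and let $y$ be the unknown feasible instance.

A term is *heavy* if at least $|P|/(2m)$ pairs of $P$ contain a rule incompatible with it. Otherwise it is *light*. The aim of the round is to read a heavy restriction of $y$.

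*Step 1: read a representative set of rules.* An *inference* is a list $(b_1,\dots,b_m;b)$ of terms on one set of at most $k$ attributes. It *fails* on a rule $c$ if each $b_j$ is compatible with $c$ but $b$ is not. It fails on a pair if it fails on one of its two rules. It is *unreliable* if it fails on at least half of the pairs of $P$.

There are at most $H=(n+1)^kq^{k(m+1)}$ inferences. By averaging, for any nonempty set of unreliable inferences, at least half of them fail on one common pair of $P$. We can therefore select at most $\log_2H+1$ pairs so that every unreliable inference fails on a selected pair. Read all attributes occurring in the rules of the selected pairs.

Let $Z$ be the set of feasible instances consistent with all answers so far. It contains $y$ and is closed under the system.

*Claim 1. For every rule $c$ of a selected pair and every $T\subseteq[n]$, the set*
$$I(c,T)=\{x\in Z:x|_T\text{ is compatible with }c\}$$
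*is an ideal of $Z$.*

Each $x\in I(c,T)$ has a witness $x'\in[\Sigma]$ extending both $x|_T$ and $c$. The witness need not lie in $Z$. Applying $w$ to witnesses gives a witness, by idempotence, so $I(c,T)$ is closed under $w$.

Now let $u,v\in Z$. They agree on the attributes of $c$, since these have been read. By (1), the feasible instance $p_i(x',u,v)$ extends $c$. It also agrees with $p_i(x,u,v)$ on $T$. This proves the claim.

*Step 2: form an unsatisfiable set of constraints.* Take $e$, $Y$ and $\nu$ from Lemma 1. On each projection $Y_j=Y|_{\{j\}}$, the operation $\nu$ induces a near-unanimity operation.

For $1\le|U|\le N$, call $a\in Y|_U$ *safe* if
$$\text{for every }T\text{ with }|T|\le k,\text{ some }x\in Z\text{ has }e(x)|_U=a\text{ and }x|_T\text{ light}.$$
Let $L_U\subseteq Y|_U$ be the closure of the set of safe tuples under $\nu$.

*Claim 2. No $z\in\prod_jY_j$ satisfies $z|_U\in L_U$ for all $U$.*

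Suppose $z$ does. By Fact 2 we have $z\in Y$, so $z$ is feasible. Let $z|_T$ be an abductive explanation with $|T|\le k$. The set $T$ is nonempty, because $f$ is not constant on $[\Sigma]$.

There are at most $m$ safe tuples on subsets of $T$, and at least one because the sets $L_U$ are nonempty. For each of them, choose an instance as in the definition of safety, for this set $T$. Repeating instances if necessary, we obtain $x^1,\dots,x^m\in Z$ with every $x^j|_T$ light.

Let $G\subseteq Y$ be the closure of $\{e(x^1),\dots,e(x^m)\}$ under $\nu$. For $U\subseteq T$ with $1\le|U|\le N$, the set $G|_U$ is closed under $\nu$ and contains all safe tuples on $U$. So it contains $z|_U$. By Fact 2, some $z^*\in G$ agrees with $z$ on $T$.

Consider the inference
$$(x^1|_T,\dots,x^m|_T;\ z|_T).$$
Let $c$ be a rule of a selected pair, and suppose every $x^j|_T$ is compatible with $c$. Then every $x^j$ lies in the ideal $I(c,T)$. Lemma 1 gives $G\subseteq I(c,T)$, so $z|_T=z^*|_T$ is compatible with $c$. The inference thus fails on no selected pair. By Step 1, it fails on fewer than $|P|/2$ pairs of $P$.

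Since the $m$ terms $x^j|_T$ are light, fewer than $|P|/2$ pairs contain a rule incompatible with one of them. Some pair of $P$ lies outside both exceptional sets, and both of its rules are then compatible with $z|_T$. This is impossible, because these rules have different labels and $z|_T$ is an abductive explanation. The claim follows.

*Step 3: read a heavy term.* As $e$ is coordinatewise, reading an attribute of $y$ reveals the same coordinate of $e(y)$. By Claim 2 and Lemma 2, $O(\log n)$ reads find a set $U$ with $a=e(y)|_U\notin L_U$.

This tuple is not safe. So there is a set $T$, with $|T|\le k$, such that $x|_T$ is heavy for every $x\in Z$ with $e(x)|_U=a$. Read $y|_T$. It is heavy, which completes the round.

There are at most $4mk\ln(qn+1)+1=O(k^{N+1}\log n)$ rounds. Each reads at most
$$2k(\log_2H+1)+O(\log n)+k=O(k^2\log n+k^{N+2})$$
attributes. The product is $O(k^{2N+3}\log^2n)$. □

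This completes the proof of Theorem 1. The index is easy to determine for ordinal and for Boolean attributes.

**Corollary 1.** *Suppose $\Gamma$ contains a linear order $\le$ on $A$. Then $\Gamma$ falls under case 2 of Theorem 1 if it has a near-unanimity polymorphism, and under case 3 otherwise.*

*Proof.* Polymorphisms are monotone. In any system,
$$a=p_i(a,\min A,\min A)\le p_i(a,b,c)\le p_i(a,\max A,\max A)=a.$$
So (1) says that $w(a,\dots,a,b,a,\dots,a)=a$ in every position. This forces $N\ge3$ and makes $w$ a near-unanimity operation. □

**Corollary 2.** *A Boolean language falls under case 1 of Theorem 1 exactly when one of the following families defines all its relations by conjunction:*

- *linear equations modulo 2;*
- *unit clauses, equalities and positive clauses;*
- *unit clauses, equalities and negative clauses.*

*Otherwise, it falls under case 2 exactly when, for some fixed $r$, one of the following families does:*

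- *clauses with at most two literals;*
- *unit clauses, implications $x\to y$ and positive clauses with at most $r$ literals;*
- *unit clauses, implications $x\to y$ and negative clauses with at most $r$ literals.*

*All other Boolean languages fall under case 3.*

*Proof.* Suppose some idempotent polymorphism is not monotone. By Post's classification [Post, 1941], one of $a\oplus b\oplus c$, $a\vee(\overline b\wedge c)$ and $a\wedge(\overline b\vee c)$ is then a polymorphism. The first gives a 1-system. The other two give 2-systems with $p_1=p_2$, and with $w$ equal to disjunction and conjunction respectively.

If all idempotent polymorphisms are monotone, the proof of Corollary 1 applies, since the operations of a system are idempotent. The index is then at least 3, and it is finite exactly when there is a near-unanimity polymorphism.

The two lists are the standard descriptions of the Boolean languages preserved by one of the three operations above, and by a near-unanimity operation, respectively [Creignou *et al.*, 2008]. □

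**$\Sigma$ is a Krom theory** Krom theories describe the threshold conditions on numerical attributes [Audemard *et al.*, 2023]. For them, a direct argument matches the logarithmic lower bound of Proposition 2.

**Proposition 6.** *If $\Sigma$ is a Krom formula, then $D\le2C^2\ln(2n+1)+1$.*

*Proof.* Let $\Sigma'$ be $\Sigma$ conjoined with the answers so far, and let $P\ne\varnothing$ be the set of pairs that are alive. The models of $\Sigma'$ are closed under majority. By Fact 2, a set of literals that is inconsistent with $\Sigma'$ has a subset of size at most two that is already inconsistent with it.

Put $k=C$. Call a literal $\ell$ *heavy* if at least $|P|/k$ pairs of $P$ contain a rule inconsistent with $\Sigma'\wedge\ell$.

Let $z$ be a model of $\Sigma'$, with an abductive explanation $t$ of size at most $k$. Every pair of $P$ has a rule $c$ whose label is not $f(z)$. Each of $c$ and $t$ is consistent with $\Sigma'$, but their conjunction is not. So a single literal of $t$ is inconsistent with $\Sigma'\wedge c$. By averaging, $t$ contains a heavy literal.

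Thus every model of $\Sigma'$ satisfies a heavy literal, and the negations of the heavy literals are jointly inconsistent with $\Sigma'$. Hence $\Sigma'\models\ell\vee\ell'$ for two heavy literals, possibly equal. Reading the variable of $\ell$ kills at least $|P|/k$ pairs, whatever the answer. After $d$ reads, at most $(2n+1)^{2k}\exp(-d/k)$ pairs are alive, which gives the bound. □

Finally, we bring in contrastive explanations. For a feasible instance, assign nonnegative weights to its contrastive explanations so that those containing any one attribute have total weight at most 1. Let $K(f,\Sigma)$ be the largest total weight obtainable in this way, over all feasible instances. This is fractional block sensitivity [Tal, 2013; Gilmer *et al.*, 2016].

The next proof combines the argument of Nisan [1991] on minimal sensitive blocks with the propagation property of Krom theories used by Audemard *et al.* [2023, Proposition 5].

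**Proposition 7.** *If $\Sigma$ is a Krom formula, then every feasible instance has at most $(n+1)^K$ subset-minimal contrastive explanations. Moreover, $C\le K^2\ln(n+1)+1$ and $D=O(K^4\log^3n)$.*

*Proof.* Let $c$ be a subset-minimal contrastive explanation for $x$, and let $y$ be obtained from $x$ by flipping $c$. Let $\Lambda$ be the set of literals true in $y$ and false in $x$, preordered by entailment under $\Sigma$. Call an equivalence class $E$ a *source* if no literal of $\Lambda\setminus E$ entails its members.

Flipping the variables of a source $E$ in $y$ gives a feasible instance $y^E$. Indeed, suppose $y^E$ violates a clause. Since $y$ satisfies the clause, it contains some $\ell\in E$. Since $x$ satisfies it, it has another literal $\ell'$, which is true in $x$ and false in $y^E$. Then $\overline{\ell'}$ lies in $\Lambda\setminus E$ and entails $\ell$, a contradiction.

By minimality of $c$, we have $f(y^E)=f(x)\ne f(y)$. The sources thus give disjoint contrastive explanations for $y$, so there are at most $K$ of them.

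Choose one literal in each source. Together with $\Sigma$, these literals entail all of $\Lambda$. They entail no other literal false in $x$, because $y$ satisfies them. So $c$ is determined by $x$ and a set of at most $K$ attributes, which proves the first statement.

By linear programming duality, the attributes can be given nonnegative weights of total at most $K$ so that each contrastive explanation for $x$ has weight at least 1. In any nonempty family of these explanations, some attribute therefore meets a fraction at least $1/K$. Choosing attributes greedily, at most $K\ln((n+1)^K)+1$ of them meet all the subset-minimal ones. The restriction of $x$ to these attributes is an abductive explanation. The bound on $D$ follows from Proposition 6. □

Let $Q$ be the bounded-error quantum query complexity of a two-label classifier under the promise $\Sigma$. It is known that $K=O(Q^2)$, for partial as well as total functions [Aaronson, 2008; Tal, 2013; Gilmer *et al.*, 2016]. Proposition 7 therefore gives the following.

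**Corollary 3.** *Every Boolean function defined on the models of a Krom formula with $n$ variables satisfies $D=O(Q^8\log^3n)$.*

## 5 Conclusion

We have classified all constraint languages over finite sets according to whether short explanations yield shallow decision trees. The classical quadratic bound survives exactly for index at most 2. A polynomial bound up to logarithmic factors holds exactly for finite index. For every other language, explanations of constant size do not prevent linear depth. Thus Krom and Horn theories, which are equally tractable for computing an abductive explanation of a given tree, differ sharply in whether a tree with short paths exists.

Three questions remain open. The general lower bounds use auxiliary variables, although the Horn example of the introduction does not, and the classification might change if they are forbidden. Within the middle class, we have not determined which languages need $\log^2n$ rather than $\log n$. Finally, for a finite language the existence of an $N$-system can be checked for each $N$, but we give no procedure that decides in general whether the index is finite.

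## References

[Aaronson, 2008] S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 74(3):313–322, 2008.

[Audemard *et al.*, 2023] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski. Deriving explanations for decision trees: The impact of domain theories. Manuscript, 2023.

[Baker and Pixley, 1975] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143:165–174, 1975.

[Barto *et al.*, 2012] L. Barto, M. Kozik, and R. Willard. Near unanimity constraints have bounded pathwidth duality. In *Proc. of LICS'12*, 2012.

[Beals *et al.*, 2001] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 48(4):778–797, 2001.

[Ben-David, 2016] S. Ben-David. The structure of promises in quantum speedups. In *Proc. of TQC'16*, 2016.

[Berkholz *et al.*, 2023] C. Berkholz, S. Mengel, and H. Wilhelm. A characterization of efficiently compilable constraint languages. *CoRR*, abs/2311.10040, 2023.

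[Blum and Impagliazzo, 1987] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. In *Proc. of FOCS'87*, 1987.

[Bodnarchuk *et al.*, 1969] V. G. Bodnarchuk, L. A. Kaluzhnin, V. N. Kotov, and B. A. Romov. Galois theory for Post algebras I, II. *Cybernetics*, 5, 1969.

[Bulatov and Dalmau, 2006] A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.*, 36(1):16–27, 2006.

[Chen *et al.*, 2016] H. Chen, M. Valeriote, and Y. Yoshida. Testing assignments to constraint satisfaction problems. In *Proc. of FOCS'16*, 2016.

[Creignou *et al.*, 2008] N. Creignou, P. Kolaitis, and B. Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. *J. Comput. Syst. Sci.*, 74(7):1103–1115, 2008.

[Geiger, 1968] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 27:95–100, 1968.

[Gilmer *et al.*, 2016] J. Gilmer, M. Saks, and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica*, 36(3):265–311, 2016.

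[Gorji and Rubin, 2022] N. Gorji and S. Rubin. Sufficient reasons for classifier decisions in the presence of domain constraints. In *Proc. of AAAI'22*, pages 5660–5667, 2022.

[Gumm, 1983] H. P. Gumm. *Geometrical Methods in Congruence Modular Algebras*. Memoirs of the AMS 286, 1983.

[Hagemann and Mitschke, 1973] J. Hagemann and A. Mitschke. On $n$-permutable congruences. *Algebra Universalis*, 3:8–12, 1973.

[Hartmanis and Hemachandra, 1987] J. Hartmanis and L. A. Hemachandra. One-way functions, robustness, and the non-isomorphism of NP-complete sets. In *Proc. of Structure in Complexity Theory*, 1987.

[Hobby and McKenzie, 1988] D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. AMS, 1988.

[Huffstutler *et al.*, 2026] T. Huffstutler, U. Kapshikar, D. Miloschewsky, and S. Podder. A framework for ruling out quantum speedups. arXiv:2603.29256, 2026.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*, pages 1511–1519, 2019.

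[Ignatiev *et al.*, 2020] A. Ignatiev, N. Narodytska, N. Asher, and J. Marques-Silva. From contrastive to abductive explanations and back again. In *Proc. of AIxIA'20*, pages 335–355, 2020.

[Izza *et al.*, 2022] Y. Izza, A. Ignatiev, and J. Marques-Silva. On tackling explanation redundancy in decision trees. *J. Artif. Intell. Res.*, 75, 2022.

[Moshkov, 2005] M. Moshkov. Time complexity of decision trees. In *Transactions on Rough Sets III*, pages 244–459, 2005.

[Nisan, 1991] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 20(6):999–1007, 1991.

[Ostonov and Moshkov, 2023] A. Ostonov and M. Moshkov. Comparison of deterministic and nondeterministic decision trees for decision tables with many-valued decisions from closed classes. *CoRR*, abs/2312.01116, 2023.

[Post, 1941] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

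[Tal, 2013] A. Tal. Properties and applications of Boolean function composition. In *Proc. of ITCS'13*, 2013.

[Tardos, 1989] G. Tardos. Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm{P}^A$ by random oracles $A$? *Combinatorica*, 9(4):385–392, 1989.
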